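# One Patrol Distribution for Every Law-Invariant Coherent Risk Measure: Constant-Factor Optimality in Matroid Security Games with I.I.D. Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract** Stackelberg security games are usually solved in terms of coverage probabilities, and a distribution over patrols with these marginals is chosen afterwards. This choice is immaterial to a defender who is risk neutral or faces a single attack. We consider a risk averse defender whose patrol faces $k$ independent, identically distributed attacks, coming from any number of attacker types. Losses are nonnegative and additive. The feasible patrols form a matroid, as they do when any $m$ of $n$ targets can be protected.

We prove the following. 1) For every coverage vector, one patrol distribution is optimal up to an absolute constant factor, among all distributions with that coverage, for every $k$ and every law-invariant coherent risk measure at once. It is computable in polynomial time. 2) For bounded payoffs and quantal response attackers of bounded rationality, the same distribution minimizes each entropic risk up to $O(1/n)$ per attack, uniformly in $k$. 3) Up to these errors, the game reduces to an explicit problem over coverage vectors. 4) Every sampler that looks only at the coverage can lose a factor $\sqrt n$, and no constant factor is possible in general if the attacks are not identically distributed.

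**Keywords** Stackelberg Security Games, Risk Averse Optimization, Stochastic Dominance, Quantal Response, Dependent Rounding, Matroids

## 1 Introduction

This work studies how a risk averse defender should randomize its patrols when one patrol faces many attacks. A mixed strategy is a distribution over exponentially many sets of targets. Security games avoid this size by optimizing only the probability $x_i$ that each target $i$ is covered [15]. A distribution with these marginals is then produced by a standard device, such as comb sampling [20] or entropy maximization [22].

Chicoisne and Ordóñez [6] use this representation for a defender who minimizes the entropic risk $\mathrm E_\alpha(L)=\alpha\ln\mathbb E\,e^{L/\alpha}$ against several types of quantal response (QR) adversary. They look experimentally for stochastic dominance between strategies, and they point to other risk measures as the next step. In their model exactly one attack takes place, so the marginals determine the law of the loss. Against smugglers, poachers or fare evaders, many attacks meet the same patrol. Their losses are then dependent, and the marginals no longer determine the risk.

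Consider four targets, of which two can be protected. Each of 100 attacks selects a target uniformly. An uncovered attack costs 1 at targets 1 and 2, and nothing at targets 3 and 4. Table 1 compares two strategies that cover every target with probability $1/2$.

| Equally likely patrols | Mean | Variance | $\mathrm E_{10}$ |
|---|---|---|---|
| $\{1,2\}$ and $\{3,4\}$ | 25 | 637.5 | 44.4 |
| $\{1,3\}$ and $\{2,4\}$ | 25 | 18.75 | 26.0 |

Table 1: Equal coverage, different risk

Here it is enough to balance the expected damage across patrols. In general a target can suffer both frequent small damages and rare large ones. The quantity to balance then depends on the risk measure and on the number of attacks, and both are hard to know. We show that the defender needs to know neither. For i.i.d. attacks, nonnegative losses and matroid constraints, a single distribution is within an absolute constant factor of every other one with the same coverage, in the increasing convex order (Theorem 1).

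Earlier work on risk averse security games [6,7] treats one attack. Korzhyk, Conitzer and Parr [17] allow several attacks with additive expected utilities, where marginals still suffice. Wang and Shroff [21] allow nonadditive utilities and relate equilibrium computation, for a given utility, to an optimization oracle over patrols. Xu et al. [22] choose the correlation of patrols to limit information leakage.

The closest guarantees come from load balancing. For deterministic jobs, the rounding of Shmoys and Tardos [19] gives a factor 2 for all $\ell_p$ norms at once [2]. For random jobs, the effective sizes used by Kleinberg, Rabani and Tardos [16] treat one tail level at a time. Ibrahimpur and Swamy [14] treat all monotone symmetric norms at once, for arbitrary independent jobs on $M$ identical machines, with a factor $O(\log\log M)$. To our knowledge, no constant factor was known for random damages that holds for all convex costs and all numbers of attacks together.

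The proof has two main steps. First we group the damages into dyadic scales and show that each scale needs only weak balancing. A scale that carries a share $f$ of the expected damage may carry a share of order $\sqrt f$ under an individual patrol. One quadratic form controls all these conditions, however many scales there are. Second, we round in a matroid polytope so that the marginals are exact and this form is bounded on *every* patrol used, after removing a bounded number of targets.

The rounding uses the moves of pipage rounding [1] and the null-space steps of Beck and Fiala [4] and of the cube method [8]. It also uses the structure of low-dimensional matroid faces [10] and the decomposition argument of Carr and Vempala [5]. Treating large summands separately is standard for sums of independent variables [13].

Section 2 gives the model and a lower bound. Section 3 states and proves the main theorem, and Section 4 derives consequences. Section 5 presents instances that limit what can be achieved, and Section 6 concludes.

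## 2 Notation and problem formulation

Let $[n]=\{1,\dots,n\}$, with $n\ge2$, be the set of targets. For a vector $v$ we write $v(T)=\sum_{i\in T}v_i$.

The feasible patrols are the independent sets of a matroid on $[n]$, given by an independence oracle. Examples are a budget of $m$ targets, nested regional quotas, and guards who each protect one target from their own list.

A mixed strategy $z$ *implements* $x$ if it covers each target $i$ with probability $x_i$. The set of implementable vectors is $\mathcal X$. We denote by $T$ the random set of *uncovered* targets and put $u_i=1-x_i=\mathbb P(i\in T)$.

### 2.1 The defender problem with several attacks

An attacker has type $l\in[p]$ with probability $\pi^l$, and then selects target $i$ with probability $y_i^l(x)$. In the QR model, $y_i^l(x)$ is proportional to $e^{\lambda^lU_i^l(x_i)}$, where $U_i^l(x_i)$ is the attacker's expected payoff. Our results hold for any response that depends on $z$ only through $x$.

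The attack costs the defender a base loss $b_i^l\ge0$, plus a damage $c_i^l\ge0$ if $i\in T$. Let $(I,b,c)$ be the random target, base loss and damage of one attack. For $k$ independent copies, all independent of $T$, the total loss is

$$L_k(z)=\sum_{\nu=1}^k\big(b_\nu+c_\nu\,\mathbf 1[I_\nu\in T]\big).$$

The law of $L_1(z)$ depends only on $x$, and we denote its entropic risk by $\mathrm E_\alpha(x)$. We also put

$$\Lambda=\max_{i,l}(b_i^l+c_i^l),\qquad y_{\max}=\max_i\mathbb P(I=i).$$

The model of [6], with defender rewards $\bar R_i^l$ and penalties $\bar P_i^l$, is the case $k=1$ with

$$b_i^l=R^*-\bar R_i^l,\qquad c_i^l=\bar R_i^l-\bar P_i^l,\qquad R^*=\max_{i,l}\bar R_i^l.$$

Thus losses are measured from the best outcome, and $\mathrm E_\alpha(x)$ is the objective of [6] plus the constant $R^*$.

For running times we assume that $x,\pi,b,c$ are rational. We also assume that the input contains rationals $\tilde y_i^l$ with $y_i^l(x)\le\tilde y_i^l\le(1+1/n)\,y_i^l(x)$.

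### 2.2 Comparing losses

For bounded nonnegative random variables, $L\preceq L'$ denotes the increasing convex order: $\mathbb E\,\varphi(L)\le\mathbb E\,\varphi(L')$ for all nondecreasing convex $\varphi$. Equivalently [18],

$$\mathbb E(L-t)^+\le\mathbb E(L'-t)^+\qquad\text{for all }t>0.$$

We call a risk measure $\rho$ *admissible* if it is positively homogeneous and $L\preceq L'$ implies $\rho(L)\le\rho(L')$. Every law-invariant coherent risk measure on the bounded variables of an atomless space is admissible [3]. This includes Conditional Value at Risk at every level, spectral measures, and the worst-case loss.

### 2.3 A benchmark that depends only on the coverage

Fix $x$ and $k$. Let $\hat c$ be $c$ rounded down to a power of two, with $\hat c=0$ if $c=0$. For each *scale* $h\in\mathbb Z$ define

$$q_{ih}=\mathbb P(I=i,\ \hat c=2^h),\qquad a_{ih}=2^hq_{ih},\qquad a_i=\sum_ha_{ih},$$

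$$\bar q_h=\sum_iu_iq_{ih},\qquad \bar a_h=2^h\bar q_h,\qquad \bar a=\sum_h\bar a_h.$$

We write $a_h(T)=\sum_{i\in T}a_{ih}$. Scales with $\bar a_h=0$ never cause damage, and we omit them from sums and maxima over $h$. Finitely many scales remain. Empty maxima are zero.

Let $B=\sum_\nu b_\nu$ and $X_i=\sum_\nu\hat c_\nu\mathbf 1[I_\nu=i]$. These variables are independent of $T$, and

$$B+X(T)\le L_k(z)\le B+2X(T).\tag{1}$$

For $t\ge0$ define

$$\Delta(t)=\max\Big\{(\mathbb EB+k\bar a-t)^+,\ \ \mathbb E(B-t)^+,\ \ \sum_iu_i\,\mathbb E(X_i-t)^+,\ \ \max_h\mathbb E\big(2^h\mathrm{Bin}(k,\bar q_h)-t\big)^+\Big\}.$$

This function is convex and nonincreasing, and it vanishes for large $t$. The first term attains the maximum at $t=0$, so $\Delta(t)\ge\Delta(0)-t$. Hence minus the right derivative of $\Delta$ is the survival function of a nonnegative variable $Z_k(x)$, and $\mathbb E(Z_k(x)-t)^+=\Delta(t)$.

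**Proposition 1** *Every implementation $z'$ of $x$ satisfies $Z_k(x)\preceq L_k(z')$.*

*Proof* We show that each term of $\Delta(t)$ is at most $\mathbb E(L_k(z')-t)^+$. The first two follow from (1) and Jensen's inequality. The third follows from $(X(T)-t)^+\ge\sum_{i\in T}(X_i-t)^+$ and independence.

For the fourth, condition on $T$. The number of uncovered attacks of scale $h$ is then $\mathrm{Bin}(k,\sum_{i\in T}q_{ih})$, and its success probability has mean $\bar q_h$. For convex $\varphi$, the function $q\mapsto\mathbb E\,\varphi(\mathrm{Bin}(k,q))$ is convex, because its second derivative is $k(k-1)$ times an average of second differences of $\varphi$. Jensen's inequality gives the claim. □

## 3 Solution method

One implementation attains this lower bound, up to a constant, for all $k$.

**Theorem 1** *In the model of Section 2, every $x\in\mathcal X$ has an implementation $z$, supported on at most $n+1$ patrols and computable in polynomial time, with the following properties. For every $k\ge1$ and every implementation $z'$ of $x$:*

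*(a)* $\;L_k(z)\preceq500\,Z_k(x)\preceq500\,L_k(z')$. *In particular, $\rho(L_k(z))\le500\,\rho(L_k(z'))$ for every admissible $\rho$.*

*(b) For every $\alpha>0$,*

$$\frac{\mathrm E_\alpha(L_k(z))}k-65\,\alpha\,y_{\max}\big(e^{2\Lambda/\alpha}-1\big)\ \le\ \mathrm E_\alpha(x)\ \le\ \frac{\mathrm E_\alpha(L_k(z'))}k.$$

We have not optimized the constants. The strategy $z$ does not depend on $k$. By averaging over $k$, the order relation between $z$ and $z'$ in (a) therefore also holds for an independent random number of attacks with finite mean.

### 3.1 Balanced patrols

We call a set $T$ *balanced* if it has a subset $T_0$ such that

$$|T\setminus T_0|\le64,\qquad a(T_0)\le2\bar a,\qquad a_h(T_0)\le\max_{i\in T_0}a_{ih}+3\sqrt{\bar a\,\bar a_h}\quad\text{for all }h.\tag{2}$$

These conditions do not involve $k$.

**Proposition 2** *If $z$ implements $x$ and its uncovered set is always balanced, then $L_k(z)\preceq500\,Z_k(x)$ for every $k$.*

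*Proof* We first prove that

$$\mathbb E\big(X(T)-118t\big)^+\le7\Delta(t)\qquad\text{when $t$ is a power of two.}\tag{3}$$

If $k\bar a\ge2t$, then $\mathbb EX(T)=k\bar a\le2(k\bar a-t)\le2\Delta(t)$, and (3) holds. Assume therefore that $k\bar a<2t$. We bound $X(T)$ by the sum of four parts.

*Large damages.* The attacks on target $i$ with $\hat c\ge2t$ contribute either $0$ or at least $2t$ to $X_i$. Their contribution is thus at most $2(X_i-t)^+$. Summed over $i\in T$, it has expectation at most $2\Delta(t)$.

*Small damages.* The attacks with $\hat c<2t/k$ contribute at most $2t$ in total.

*Exceptional targets.* The targets of $T\setminus T_0$ contribute at most $64t+\sum_{i\in T}(X_i-t)^+$. The last sum has expectation at most $\Delta(t)$.

*Middle damages on $T_0$.* The remaining scales satisfy $2t/k\le2^h<2t$. For these *middle* scales, the numbers $r_h=2t/2^h$ are distinct powers of two in $[2,k]$. If there is no middle scale, this part is zero.

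Otherwise, condition on $T$. Let $N_h$ be the number of attacks of scale $h$ on $T_0$. The contribution is $2tY$, where $Y=\sum_{h\text{ middle}}N_h/r_h$. Put

$$f_h=\frac{k\,a_h(T_0)}{2t},\qquad f_h^*=\frac{k\max_{i\in T_0}a_{ih}}{2t},\qquad\bar f_h=\frac{k\bar a_h}{2t}.$$

By (2) and $k\bar a<2t$,

$$\sum_hf_h\le2,\qquad f_h^*\le2,\qquad\bar f_h\le1,\qquad f_h\le f_h^*+3\sqrt{\bar f_h}.\tag{4}$$

We need a lower bound on binomial tails. If $1\le r\le k$ is an integer and $kq=rf$ with $f\le2$, then

$$\mathbb P\big(\mathrm{Bin}(k,q)\ge r\big)\ge(f/4)^r.\tag{5}$$

To see this, form $r$ disjoint blocks of $\lfloor k/r\rfloor\ge k/(2r)$ trials. Each block contains a success with probability at least $1-e^{-f/2}\ge f/4$.

Define $\theta$, which depends on $T$, by

$$e^{-2\theta}=\max_{h\text{ middle}}\Big(\frac{\max\{\bar f_h,f_h^*\}}4\Big)^{r_h}.$$

The right side lies in $(0,1/4]$, so $\theta\ge\ln2$.

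Any $r_h$ damages of size $2^h$ add up to $2t$. Applying (5) with $q=\bar q_h$ gives $t(\bar f_h/4)^{r_h}\le\Delta(t)$. Applying it with $q=q_{ih}$, for the target $i$ that attains $f_h^*$, gives $t(f_h^*/4)^{r_h}\le\mathbb E(X_i-t)^+$. Therefore

$$t\,e^{-2\theta}\le\Delta(t)+\sum_{i\in T}\mathbb E(X_i-t)^+.\tag{6}$$

The definition of $\theta$ and (4) also give, for every middle scale,

$$f_h\le4e^{-2\theta/r_h}+6e^{-\theta/r_h}\le10\,e^{-\theta/r_h}.\tag{7}$$

The attacks are i.i.d. and $\mathbb E[N_h\mid T]=r_hf_h$. Using $\ln(1+v)\le v$, we obtain

$$\ln\mathbb E[e^{\theta Y}\mid T]\le\sum_{h\text{ middle}}r_hf_h\big(e^{\theta/r_h}-1\big).$$

A term with $r_h\ge\theta$ is at most $2\theta f_h$, so these terms sum to at most $4\theta$. A term with $r_h<\theta$ is at most $10r_h$ by (7). Since the $r_h$ are distinct powers of two, these terms sum to at most $20\theta$. Hence $\mathbb E[e^{\theta Y}\mid T]\le e^{24\theta}$.

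For all real $v$ we have $v^+\le e^{\theta v}/(e\theta)\le e^{\theta v}$. It follows that

$$\mathbb E[(Y-26)^+\mid T]\le e^{-2\theta}.$$

Multiplying by $2t$, using (6) and averaging over $T$ gives $\mathbb E(2tY-52t)^+\le4\Delta(t)$.

Adding the four parts proves (3), since $2+64+52=118$ and $2+1+4=7$.

For arbitrary $t>0$, apply (3) to the power of two in $[t,2t)$. As $\Delta$ is nonincreasing, we get $\mathbb E(X(T)-236t)^+\le7\Delta(t)$. By (1),

$$\mathbb E(L_k(z)-473t)^+\le\mathbb E(B-t)^++2\,\mathbb E(X(T)-236t)^+\le15\Delta(t).$$

In particular $\mathbb E(L_k(z)-500t)^+\le500\Delta(t)=\mathbb E(500Z_k(x)-500t)^+$. □

### 3.2 Rounding with a quadratic bound on every outcome

A bound in expectation would not suffice for Proposition 2, because a risk measure may concentrate on the rarest patrol. The next result bounds a quadratic form on every set in the support and keeps the marginals exact.

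**Proposition 3** *Let $P$ be the base polytope of a matroid on $[n]$, and let $u\in P$. Let $v^0,v^1,\dots$ be nonnegative vectors. Let $Q$ be a symmetric nonnegative matrix with zero diagonal, and let $\beta>0$ satisfy $u^\top Qu\le\beta$. Then $u$ is a convex combination of indicator vectors of bases $T$, each of which has subsets $T_0,T_1,\dots$ with*

$$|T\setminus T_j|\le2^{j+6}\quad\text{and}\quad v^j(T_j)\le v^j\cdot u\quad\text{for all }j,\qquad\mathbf 1_{T_0}^\top Q\mathbf 1_{T_0}\le4\beta.\tag{8}$$

*For rational data the combination can be found in polynomial time, reading only the $v^j$ with $2^{j+6}<n$.*

*Proof* Call a base *good* if it satisfies (8). Given any $w\in\mathbb R^n$, we construct a good base with $w(T)\ge w\cdot u$. By the separation theorem, this puts $u$ in the convex hull of the good bases.

*Faces.* Every edge of $P$ is parallel to some $e_i-e_{i'}$ [9]. The direction space of a face $F$ is therefore

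$$\{\delta:\ \delta(K)=0\text{ for all }K\in\mathcal K\}$$

for a partition $\mathcal K$ of $[n]$, and its dimension is $d=\sum_K(|K|-1)$.

Let $\xi$ lie in the relative interior of $F$. A coordinate in a singleton class is constant on $F$, with value 0 or 1. Every other coordinate of $\xi$ lies strictly between 0 and 1. This has two consequences.

- There are $\lceil d/2\rceil$ disjoint pairs of elements, each pair lying inside one class.
- Every vertex $T$ of $F$ consists of $\{i:\xi_i=1\}$ and at most $d$ further elements. Indeed, $|T\cap K|=\xi(K)<|K|$ whenever $|K|\ge2$.

*The walk.* Start at $\xi=u$. Let $F$ be the minimal face containing $\xi$, and let $d$ be its dimension. While $d>64$, perform the following step.

1. Let $J\ge0$ satisfy $2^{J+6}<d\le2^{J+7}$. Take $r=\lceil d/2\rceil$ disjoint pairs as above, and note that $r\ge J+4$.
2. The *interaction* of a family of pairs is the sum of $Q_{ii'}\xi_i\xi_{i'}$ over all ordered $(i,i')$ lying in different pairs of the family. Repeatedly delete the pair whose removal lowers the interaction most, until $J+4$ pairs remain.
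3. Let $g$ be $Q\xi$ with each entry rounded to a multiple of $\eta=\beta/(200n^2)$. The vectors $e_i-e_{i'}$ of the remaining pairs span a space of dimension $J+4$. Choose $\delta\ne0$ in this space orthogonal to the $J+3$ vectors $w,g,v^0,\dots,v^J$.
4. Scale $\delta$, changing its sign if necessary, so that $|\delta_i|\le\xi_i$ for all $i$ and $\delta_i=-\xi_i<0$ for some $i$. Replace $\xi$ by $\xi'=\xi+\sigma\delta$, where $\sigma$ is as large as possible subject to $\xi'\in P$.

We have $0<\sigma\le1$, and $\xi'$ lies in a proper face of $F$. Each value of $d$ therefore occurs at most once.

*Growth of the quadratic form.* Deleting the best of $s$ pairs multiplies the interaction by at most $1-2/s$. After step 2 the interaction is thus at most $\epsilon_d\,\xi^\top Q\xi$, where

$$\epsilon_d=\frac{(J+4)(J+3)}{r(r-1)}.$$

In $\delta^\top Q\delta$ the diagonal terms vanish, and the terms within a pair are nonpositive. Since $|\delta_i|\le\xi_i$, we get $\delta^\top Q\delta\le\epsilon_d\,\xi^\top Q\xi$. Also $|\delta\cdot Q\xi|=|\delta\cdot(Q\xi-g)|\le n\eta$. Hence

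$$\xi'^\top Q\xi'\le(1+\epsilon_d)\,\xi^\top Q\xi+2n\eta.$$

As $d$ runs through $(2^{J+6},2^{J+7}]$, each integer $r\in(2^{J+5},2^{J+6}]$ occurs twice. The sum of $1/(r(r-1))$ over these $d$ telescopes to $2^{-J-5}$. Therefore

$$\sum_{d>64}\epsilon_d=\sum_{J\ge0}(J+4)(J+3)\,2^{-J-5}=\frac{11}8.$$

There are at most $n$ steps, so the final point satisfies

$$\xi^\top Q\xi\le e^{11/8}(\beta+2n^2\eta)=1.01\,e^{11/8}\beta<4\beta.$$

*The good base.* Let $T$ be a vertex of the final face that maximizes $w$. The walk preserves $w\cdot\xi$, so $w(T)\ge w\cdot u$.

Let $\xi^j$ be the first point of the walk whose minimal face has dimension at most $2^{j+6}$, and put $T_j=\{i:\xi_i^j=1\}$. The faces are nested, so $T_j\subseteq T$ and $|T\setminus T_j|\le2^{j+6}$. All earlier steps had $J\ge j$, and thus

$$v^j(T_j)\le v^j\cdot\xi^j=v^j\cdot u.$$

Finally, $\xi^0$ is the final point and $\mathbf 1_{T_0}\le\xi^0$. Since $Q$ is nonnegative, the quadratic bound in (8) follows.

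*Running time.* Minimal faces, step lengths and optimal vertices of $P$ can be found in polynomial time, by the equivalence of optimization and separation [11].

The encoding length of $g$ is polynomially bounded independently of the step. Each $\delta$ is therefore proportional to an integer vector $\delta'$ of uniformly polynomial size. A step ends on a rank or nonnegativity constraint, so it multiplies the common denominator of $\xi$ by an integer of the form $|\delta'(A)|$. All numbers keep polynomial size.

Following [5], consider the system in $(w,\gamma)$ given by

$$w\cdot u\ge\gamma+1,\qquad w(T)\le\gamma\quad\text{for all good }T.$$

At any point satisfying the first inequality, the walk finds a violated one. The ellipsoid method therefore returns an infeasible subsystem of polynomial size [11]. The point $u$ lies in the convex hull of the bases in that subsystem, and a linear program finds the coefficients. □

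### 3.3 Proof of Theorem 1

If $\bar a=0$, no damage ever occurs and any implementation will do. Assume $\bar a>0$.

*Construction.* Let $m$ be the rank of the matroid. Add $m$ dummy targets that are never attacked, as free elements, and truncate the resulting matroid to rank $m$. Padding each patrol with uniformly chosen dummies extends $x$ to a point of the base polytope. The uncovered sets are then bases of the dual matroid, so Proposition 3 applies to the extended vector $u$. All vectors and matrices below are zero on the dummies.

For $j\ge1$ define

$$\mu_i^j=\mathbb E\Big[\mathbf 1[I=i]\big((b+c)^j-b^j\big)\Big]\in[0,\ y_{\max}\Lambda^j].$$

A tilde marks a quantity computed with $\tilde y$ in place of $y(x)$. Each such quantity lies between the true value and $1+1/n\le3/2$ times that value. Put $A_h=\sum_iu_i\tilde a_{ih}$. Apply Proposition 3 with

$$v^0=\tilde a,\qquad v^j=\tilde\mu^j\ \ (j\ge1),\qquad Q_{ii'}=\sum_h\frac{\tilde a_{ih}\tilde a_{i'h}}{A_h}\ \ (i\ne i'),\qquad\beta=\sum_hA_h.$$

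The hypothesis holds, because $u^\top Qu\le\sum_hA_h^2/A_h=\beta$. Delete the dummies, and reduce the support to at most $n+1$ sets by Carathéodory's theorem. This defines $z$.

*Part (a).* Let $T$ be in the support. By (8), $|T\setminus T_0|\le64$ and $a(T_0)\le\tilde a\cdot u\le2\bar a$. With $a^*=\max_{i\in T_0}a_{ih}$ we have

$$\big(a_h(T_0)-a^*\big)^2\le a_h(T_0)\big(a_h(T_0)-a^*\big)\le\sum_{\substack{i,i'\in T_0\\ i\ne i'}}a_{ih}a_{i'h}\le4\beta A_h\le9\,\bar a\,\bar a_h.$$

So $T$ is balanced, and (a) follows from Propositions 1 and 2.

*Part (b).* The moment generating function of one attack at $1/\alpha$, given $T$, is

$$G_T=\mathbb E\,e^{b/\alpha}+\sum_{j\ge1}\frac{\mu^j(T)}{\alpha^j\,j!}.$$

It is affine in $\mathbf 1_T$. Under every implementation its mean is therefore $G=e^{\mathrm E_\alpha(x)/\alpha}\ge1$, and the entropic risk of $k$ attacks is $\alpha\ln\mathbb E\,G_T^k$. Jensen's inequality gives the right inequality in (b).

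For $T$ in the support of $z$, (8) gives

$$\mu^j(T)\le(1+1/n)\,\mu^j\cdot u+2^{j+6}y_{\max}\Lambda^j\le\mu^j\cdot u+65\,y_{\max}(2\Lambda)^j.$$

Hence $G_T\le G+D$, where $D=65\,y_{\max}(e^{2\Lambda/\alpha}-1)$. Since $G\ge1$, we have $\ln(G+D)\le\ln G+D$. This proves the left inequality. □

For one known $\alpha$ and a budget constraint, a bound like (b) only requires balancing one linear statistic, which classical sorted rounding does [19]. The content of (b) is that one distribution serves all $\alpha$ and satisfies (a) as well.

## 4 Consequences

### 4.1 Planning on marginals

Theorem 1 compares strategies with equal coverage. Its lower bounds are explicit functions of the coverage, so it also applies to the whole game, where the attackers react to $x$.

**Corollary 1** *In the model of Section 2, let $z$ be the implementation of $x$ given by Theorem 1. Let $z'$ be any mixed strategy, with any coverage.*

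1. *Suppose that $\rho$ is admissible and that $x$ minimizes $\rho(Z_k(\cdot))$ over $\mathcal X$ within a factor $\gamma$. Then $\rho(L_k(z))\le500\gamma\,\rho(L_k(z'))$.*
2. *Suppose that the attackers follow QR, with payoffs in $[-1,1]$ and $0\le\lambda^l\le\lambda$. If $x$ minimizes $\mathrm E_\alpha(\cdot)$ over $\mathcal X$ within an additive error $\varepsilon$, then for every $k$*

$$\frac{\mathrm E_\alpha(L_k(z))}k\le\frac{\mathrm E_\alpha(L_k(z'))}k+\varepsilon+\frac{65\,\alpha\,e^{2\lambda}\big(e^{2\Lambda/\alpha}-1\big)}n.$$

*Proof* Apply the upper bounds of Theorem 1 at $x$, and its lower bounds at the coverage of $z'$. In the second part, use $y_{\max}\le e^{2\lambda}/n$. □

The second part extends the reach of the algorithms in [6]. For bounded parameters and matroid constraints, the coverage they compute for one attack is near-optimal for any number of attacks, provided it is implemented as in Theorem 1.

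### 4.2 Load balancing

Propositions 1 and 2 use only that $T$ is a random set with marginals $u$, independent of the attacks. They therefore apply outside security games.

**Corollary 2** *Suppose that $k$ i.i.d. requests each have a source $I\in[n]$ and a size $c\ge0$, with a finitely supported joint law. Each source must be assigned to one of $M$ identical servers. A greedy assignment, independent of $k$, has server loads $W_1,\dots,W_M$ such that*

$$\sum_s\mathbb E\,\varphi(W_s)\le\sum_s\mathbb E\,\varphi(500\,W_s')$$

*for every $k$, every nondecreasing convex $\varphi$, and the loads $W'$ of every other assignment.*

*Proof* Take $b=0$ and $u_i=1/M$, and let $T$ be the set of sources of a uniformly random server. Define $Q$ as in Section 3.3, without tildes.

Process the sources in any order. At each moment, more than $M/2$ servers have $a$-load at most $2\bar a$. Assign source $i$ to the one among them that minimizes $\sum_{i'}Q_{ii'}$, summed over its current sources $i'$. These sums total at most $Ma_i$ over all servers, so the chosen one is at most $2a_i$.

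Let $T_0$ be a server's set without its last source. Then $a(T_0)\le2\bar a$ and $\mathbf 1_{T_0}^\top Q\mathbf 1_{T_0}\le4a(T_0)\le8\bar a$. As in Section 3.3, this implies (2). Propositions 1 and 2 complete the proof. □

## 5 Worst-case instances

Call an implementation $z$ of $x$ *$C$-universal* if $L_k(z)\preceq C\,L_k(z')$ for all $k$ and all implementations $z'$ of $x$.

The instances below have $b=0$ and only a budget constraint, with $\sum_ix_i=m$. Every implementation therefore has $|T|=n-m$. All attack probabilities are positive, so they are QR probabilities for suitable attacker payoffs.

**Proposition 4**

1. *Every rule that chooses an implementation from $x$ alone fails, on some instance with $n=M^2$ targets, to be $C$-universal for any $C<\sqrt n$. With $m=n/2$, its excess entropic risk per attack can be bounded away from zero independently of $n$.*
2. *An implementation that minimizes the variance of the total loss can require $C=\Omega(\log n/\log\log n)$.*
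3. *For every $n$ divisible by 4, there is an instance with uniform attacks in which no implementation is $C$-universal for $C<1+1/96$.*
4. *Suppose instead that each member of a fixed list of different, independent attackers attacks once. There are instances in which every implementation that is dominated by $C$ times all others has $C>(n-1)^{1/4}/2$.*

*Proof* 1. Let $M\ge2$, let $M^2$ divide $n$, and put $u_i=1/M$. Let $A$ be an uncovered set in the support of the rule's strategy $z$. Make the attacks uniform, with damage 1 on $A$ and 0 elsewhere.

Partition the targets into $M$ equal classes, each containing $n/M^2$ targets of $A$. Let $z'$ uncover a uniformly random class. As $k\to\infty$, $L_k(z')/k$ tends to $1/M^2$, while $L_k(z)/k$ tends to $1/M$ with positive probability. Hence $C\ge M$.

For $M=2$, the entropic risks per attack tend to $\alpha\ln(1+\psi/2)$ for $z$ and $\alpha\ln(1+\psi/4)$ for $z'$, where $\psi=e^{1/\alpha}-1$.

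2. Let $n=M^2$ and $u_i=1/M$. There are $M$ *volatile* targets, each with attack probability $1/(kM)$ and damage 1. Every other target has attack probability $q=(1-1/k)/(n-M)$ and damage $1/(kMq)$.

All targets have the same expected damage. The conditional mean of the loss is therefore constant, and its conditional variance is affine in $\mathbf 1_T$. So all implementations have the same variance.

Let $z$ and $z'$ each uncover a random class of a partition into $M$ equal classes. For $z$, the volatile targets form one class. For $z'$, each class contains one of them. Compare the two using $\varphi(v)=M^{v/C}$. As $k\to\infty$,

$$\liminf\mathbb E\,M^{L_k(z)/C}\ge\frac1M\exp\big(M^{1/C}-1\big),\qquad\limsup\mathbb E\,M^{L_k(z')}\le eM.$$

Domination thus fails for large $k$ unless $M^{1/C}\le2+2\ln M$.

3. Take $u_i=1/2$, $k=2$ and two equally likely types. On one half of the targets, both types cause damage 1. On the other half, they cause damages 2 and 0.

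Let $f$ be the uncovered fraction of the second half, so that $\mathbb Ef=1/2$, and put $v=\mathbb Ef^2$. Given $T$, one attack costs 1 with probability $(1-f)/2$ and costs 2 with probability $f/4$. Therefore

$$\mathbb EL_2=1,\qquad\mathbb E(L_2-3)^+=\frac v{16},\qquad\mathbb E(L_2-2)^+=\frac{1-v}8.$$

Both $v=1/4$ and $v=1/2$ are attainable. Multiplying $L_2$ by $C\ge1$ raises each of these expectations by at most $C-1$. A $C$-universal implementation thus satisfies

$$\frac v{16}\le\frac1{64}+C-1,\qquad\frac{1-v}8\le\frac1{16}+C-1.$$

Adding twice the first inequality to the second gives $C\ge1+1/96$.

4. Take an $M\times M$ grid of targets with $u_i=1/M$, and one more target that is always covered. The attackers are as follows.

- Each row has an attacker who chooses uniformly among all $n$ targets. He causes damage 1 in his row and none elsewhere.
- Each column has an attacker who chooses a uniform grid target with a positive probability $\eta<n^{-M}/M^2$, and the extra target otherwise. He causes damage $M$ in his column and none elsewhere.

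Suppose that some implementation, with loss $L$, achieves $C\le\sqrt M/2$. Uncovering a random column gives loss at most $2M$, so $L\le2CM$ always. Every set $T$ in the support then meets at most $2C$ columns. Since $|T|=M$, it meets at least $M/(2C)\ge2C$ rows. Hence $\mathbb E(L-C)^+\ge Cn^{-M}$.

Uncovering a random row gives a loss $L'$ to which the row attackers contribute at most 1. Thus $\mathbb E(CL'-C)^+\le C\eta M^2<Cn^{-M}$, a contradiction. □

## 6 Conclusions

When several attacks meet the same patrol, the way a coverage vector is implemented can change the defender's risk by an unbounded factor. For i.i.d. attacks, nonnegative additive losses and matroid constraints, one implementation, computable in polynomial time, is optimal up to an absolute constant for all admissible risk measures and all numbers of attacks. Its entropic risk per attack is also optimal up to an error proportional to the largest attack probability of a single target.

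Three questions remain open. We know only that the best universal constant lies between $1+1/96$ and $500$. We have not treated scheduling constraints beyond matroids. Finally, Corollary 1 reduces the game to a problem in $n$ variables, but that problem is nonconvex in general and we give no new algorithm for it.
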